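# A sharp liability threshold for the mean field agency problem with accidents when agents observe only their own output

Claude

*Autonomous unpublished manuscript*

**Abstract.** A risk-neutral Principal contracts with $N$ agents who have exponential utility. Each agent controls the drift and the accident rate of one output and observes only that output. The empirical law of the outputs enters the drift additively and the accident rate multiplicatively. Contracts may depend on all outputs. Fines are limited by $\mathbb E[e^{-\gamma'\xi}]\le e^{\gamma'\ell}$, where $\gamma'$ exceeds the agents' risk aversion and the liability $\ell$ exceeds a fixed constant.

For Lipschitz interactions, bounded efforts and strongly convex costs, the Principal's value is within $O(\sqrt{\ell/N})$ of the mean field value. If the mean field problem has a Lipschitz optimal feedback with non-degenerate incentives and interaction, the values converge *if and only if* $\ell=o(N)$. If the drift has a linear synergy term, the accident rate does not depend on the law, and $\ell/N\to\infty$, the limit is a different problem, in which moral hazard on the drift costs nothing. In a demand-response model with uncontrolled accidents, the distance to the first best is of exact order $(N/\ell)^{1/3}$ for $\ell\ge N\ge2$.

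## 1. Introduction

Mean field contract theory replaces a large population by one representative agent, who faces a deterministic flow of laws and is paid according to his own output. It was introduced by Élie, Mastrolia and Possamaï [EMP]. Mastrolia and Zhang [MZ] developed it for agents with exponential utility whose projects are subject to synergistic effects and to accidents magnified by the law of the project. The model is meant to describe a finite crowd, such as the customers of an energy producer, who reads every meter while each customer reads only his own. We ask when it does. Three features of the finite problem matter.

- **Fines.** Mirrlees [M] showed that in a static problem a very large fine on a very unlikely outcome can make moral hazard almost costless. In the model of Holmström and Milgrom [HM] this fails, because the agent watches his output and adapts his effort. Continuous-time papers therefore treat restrictions on fines as technical. The condition $(\mathcal I_\xi)$ of [MZ] requires in particular that $\mathbb E[e^{-\gamma'\xi}]<\infty$ for some $\gamma'$ above the risk aversion $\gamma$. Whether such conditions are necessary is left open in [MZ, Remark 2.2].

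- **Information.** An agent cannot adapt to what he does not see. Withholding information is known to make incentives cheaper in repeated games and contracts [AMP, F]; see [CKLT] for a recent continuous-time model. In a mean field model there seems to be nothing to withhold, since the state of the crowd is deterministic.

- **Synergy and accidents.** When the crowd affects an agent's drift or accident rate, the other outputs help to interpret his performance, as in [H]. This information seems negligible, since the crowd fluctuates only by $O(N^{-1/2})$.

Together these features have an effect of order one. Suppose the synergy is positive, the crowd does abnormally well, and one agent has an ordinary output. This is evidence that he shirked. The event has probability about $e^{-cN}$, so with exponential utility it matters to him once the fine is of order $N$. He cannot see the event coming, so the argument of [HM] does not apply.

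The convergence results we know of do not meet this effect. The limit was proved for an explicit example in [EMP], and for a heterogeneous linear-quadratic model by Alonso Alvarez, Bayraktar and Ekren [ABE]. Djete [D] proved a general theorem for approximate equilibria and contracts with values in a fixed compact set. In these results there are no accidents and the agents may observe all outputs. Large deviations are used in [FII] for a static agent who is monitored through many signals.

Section 2 defines the value per agent $V_N(\ell)$ under the constraint $\mathbb E[e^{-\gamma'\xi}]\le e^{\gamma'\ell}$, and the mean field value $V$. Contracts may be asymmetric and path-dependent, and equilibria are exact. Throughout, the Principal is risk neutral and the dynamics have the separable form (2.3). Assumption 2.1 requires Lipschitz interactions, bounded efforts and accident rates, and strongly convex costs. The liability $\ell$ is at least a constant $\ell_0$.

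**A necessary and sufficient condition for the mean field limit.** Theorem 3.5 gives $|V_N(\ell)-V|\le C\sqrt{\ell/N}$. Suppose in addition that the mean field problem has a Lipschitz optimal feedback, that its incentives are bounded away from zero, and that the interaction is differentiable and non-degenerate (Assumption 3.6). Then Theorem 3.7 gives
$$V_N(\ell_N)\to V\quad\Longleftrightarrow\quad \ell_N/N\to0 .$$
The interaction may be arbitrarily weak, and it may act through the accident rate alone. In particular, imposing $(\mathcal I_\xi)$ for each $N$ separately does not lead to the mean field problem. The exponential moment must grow subexponentially in $N$.

**The limit above the threshold.** Suppose the drift contains a nonzero multiple of the population mean, and either the accident rate does not depend on the law or accidents are uncontrolled. Theorem 3.8 identifies the limit when $\ell_N/N\to\infty$, which includes unlimited liability. The agency cost of production effort disappears, and that of accident prevention is unchanged.

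**Application to demand-response.** In the linear model of Section 4, two agents already suffice to remove the agency cost of production when liability is unlimited. With uncontrolled accidents, the gap to the first best is of exact order $(N/\ell)^{1/3}$ for $\ell\ge N\ge2$. If instead all outputs are public, the value in that model is $V$ for every $N$ and $\ell$.

We do not identify the limit when $\ell_N/N$ tends to a positive finite number. The proofs use the classical duality between exponential utility and entropy [DGR] and the entropy method for propagation of chaos [JW, L]. The main new tool is Lemma 3.2, which builds globally incentive compatible contracts from a hidden displacement of the crowd.

## 2. Principal/$N$-agent model and Stackelberg game

Fix $T>0$, $x_0\in\mathbb R$ and a probability measure $\lambda$ on $\mathbb R\setminus\{0\}$ with bounded support. Let $\Omega$ be the space of càdlàg paths $X$ on $[0,T]$ that start at $x_0$ and have finitely many jumps, called accidents. Write $X^c$ for $X$ minus the sum of its jumps, $J_t$ for the number of jumps up to $t$, and $\|X\|=\sup_t|X_t|+J_T$.

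Under the reference measure $\mathbb P^0$, the process $X^c-x_0$ is a Brownian motion and the jumps form an independent Poisson measure with intensity $\lambda(d\zeta)dt$. On $\Omega^N$, let $\mathbb F$ be the filtration of all coordinates and $\mathbb F^i$ that of $X^i$, both augmented. Put $\mu^N_t=\frac1N\sum_j\delta_{X^j_t}$.

We write $\mathcal W$ for the 1-Wasserstein distance, $m(\mu)$ for the mean of $\mu$, and $H(P|Q)=\mathbb E^P[\log dP/dQ]$. A *flow* is a measurable family $(\nu_t)_{t\le T}$ of laws with bounded first moments. Constants $C$ may change from line to line. They never depend on $N$, $\ell$ or the contracts.

### 2.1 Agents' strategies

We say that $X^j$ has *characteristics* $(\beta^j,\iota^j)$ if $X^{j,c}-x_0-\int\beta^jdt$ is a Brownian motion and the jumps of $X^j$ have compensator $\iota^j_t\lambda(d\zeta)dt$. Predictable drifts of at most linear growth, together with intensities between two positive constants, define a unique law equivalent to $(\mathbb P^0)^{\otimes N}$. This follows from Girsanov's theorem [JS, Chapter III] and localization.

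Let $P,P'$ be two such laws, and let $Z$ be the density process of $P'$ with respect to $P$. Put $e_t^2=\sum_j(|\beta'^j_t-\beta^j_t|^2+|\iota'^j_t-\iota^j_t|^2)$. The exponential formula for $Z$ gives, for $s>1$,
$$\mathbb E^P\Big[Z_t^s\exp\Big(-C_s\int_0^te_u^2du\Big)\Big]\le1,\tag{2.1}$$
$$H(P|P')=\mathbb E^P\sum_j\int_0^T\Big(\tfrac12|\beta'^j-\beta^j|^2+\iota'^j-\iota^j-\iota^j\log\frac{\iota'^j}{\iota^j}\Big)dt\le C\,\mathbb E^P\!\int_0^Te_t^2dt.\tag{2.2}$$
We also use the entropy inequality $\mathbb E^{P}G\le H(P|Q)+\log\mathbb E^{Q}e^G$, valid for arbitrary probability measures $P,Q$.

An effort is a pair $\alpha=(a,p)\in A=[a_-,a_+]\times[p_-,p_+]$, with $p_->0$. Here $a$ is production effort, and a lower $p$ means more prevention. Either interval may be a single point. A *strategy* is a predictable $A$-valued functional on $\Omega$, and agent $i$ applies his strategy $\alpha^i$ to $X^i$. A profile $\boldsymbol\alpha=(\alpha^1,\dots,\alpha^N)$ defines the law $\mathbb P^{\boldsymbol\alpha}$ with characteristics
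$$\beta^i_t=a^i_t+b(t,X^i_{t-},\mu^N_{t-}),\qquad \iota^i_t=p^i_t\,k(t,X^i_{t-},\mu^N_{t-}).\tag{2.3}$$
We denote its Brownian motions by $W^i$. Agent $i$ bears the cost $\mathbf c^i(\alpha^i)=\int_0^Tc(t,X^i_t,\alpha^i_t)dt$. From his project the Principal earns $F(X^i,\mu^N)$, which may include running costs and accident losses.

**Assumption 2.1.** All coefficients are measurable, and the following hold uniformly in $(t,x)$.

1. The functions $b$ and $k$ are $\mathcal W$-Lipschitz in $\mu$, $b(t,x,\delta_0)$ is bounded, and $0<k_-\le k\le k_+$.
2. The function $c(t,x,\cdot)$ is $C^1$ and $c_*$-strongly convex on $A$, with $c_*>0$. Both $c$ and $\nabla_\alpha c$ are bounded, and $\partial_ac\ge0\ge\partial_pc$.
3. $|F(X,\delta_0)|\le C(1+\|X\|)$, and $|F(X,\nu)-F(X,\nu')|\le C\big(\mathcal W(\nu_T,\nu'_T)+\int_0^T\mathcal W(\nu_t,\nu'_t)dt\big)$.

This assumption is in force throughout.

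### 2.2 The Stackelberg game and its mean field version

Fix $\gamma'>\gamma>0$ and put $r=\gamma'/\gamma$. A contract $\xi^i$ is a real random variable on $\Omega^N$. The utility of agent $i$ is
$$v^i(\boldsymbol\alpha)=\mathbb E^{\boldsymbol\alpha}\big[-e^{-\gamma(\xi^i-\mathbf c^i(\alpha^i))}\big].$$
For a *liability* $\ell\in[1,\infty]$, define
$$V_N(\ell)=\sup_{\boldsymbol\xi,\boldsymbol\alpha}\ \frac1N\sum_{i=1}^N\mathbb E^{\boldsymbol\alpha}\big[F(X^i,\mu^N)-\xi^i\big],$$
subject to the following constraints for every $i$:

- (IC) $\alpha^i$ maximizes $v^i$ given the other strategies;
- (R) $v^i(\boldsymbol\alpha)\ge-1$, which normalizes the reservation wage to zero;
- $(\mathcal I_\ell)$ $\mathbb E^{\boldsymbol\alpha}[e^{-\gamma'\xi^i}]$ is finite and at most $e^{\gamma'\ell}$.

For a strategy $\alpha$ and a flow $\nu$, let $\mathbb P^{\alpha,\nu}$ be the law on $\Omega$ given by (2.3) with $\nu$ in place of $\mu^N$. The mean field value is
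$$V=\sup_{\xi,\alpha,\nu}\mathbb E^{\alpha,\nu}[F(X,\nu)-\xi].$$
Here $\xi$ is a random variable on $\Omega$, the representative agent facing $\nu$ satisfies (IC), (R) and $(\mathcal I_\infty)$, and $\nu_t=\mathbb P^{\alpha,\nu}\circ X_t^{-1}$ for all $t$.

**Remark 2.2.**

- The mean field problem is that of [MZ] with unit volatility, finite jump activity, separable coefficients and no direct reward to the agent at accidents. The Principal is risk neutral, as in [MZ, Section 4]. Assumption 2.1 allows the linear synergy of that example and bounded Lipschitz measures of dispersion. It excludes an accident rate proportional to the variance.
- Constraint (R) implies $\mathbb E^{\boldsymbol\alpha}[e^{-\gamma\xi^i}]\le C$. A moment bound of order $\gamma$ thus holds uniformly in $N$ even when $\ell=\infty$, so the strict inequality $\gamma'>\gamma$ is essential below.
- A hard floor $\xi^i\ge-\ell$ implies $(\mathcal I_\ell)$. Conversely, under $(\mathcal I_\ell)$, replace $\xi^i$ by $\xi^i\vee(-C\ell)$ with $C$ large. By (2.1) and Hölder's inequality, this changes the expected payment, and the utility of every unilateral deviation, by at most $Ce^{-\ell}$. Our upper bounds therefore apply to hard floors. Our lower bounds apply to hard floors of the same order, with $Ce^{-\ell}$-Nash equilibria.

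## 3. The large population limit of the bi-level problem

Define the marginal costs that incentives must offset,
$$z=\partial_ac\;\mathbf 1_{\{a>a_-\}},\qquad y=-\partial_pc\;\mathbf 1_{\{p<p_+\}},$$
and the corresponding risk premia,
$$\Gamma^0=\frac\gamma2z^2,\qquad \Gamma^1=p\Big(y-\frac k\gamma\log\Big(1+\frac{\gamma y}k\Big)\Big),\qquad\Gamma=\Gamma^0+\Gamma^1 .$$
These are bounded nonnegative functions of $(t,x,\mu,\alpha)$, and they are Lipschitz in $\mu$. If $\alpha$ and $\alpha+\delta$ lie in $A$, with $\delta=(\delta^a,\delta^p)$, then Assumption 2.1(2) gives
$$c(t,x,\alpha+\delta)-c(t,x,\alpha)-z\delta^a+y\delta^p\ge\tfrac{c_*}2|\delta|^2,\tag{3.1}$$
where $z$ and $y$ are evaluated at $\alpha$.

### 3.1 Contracts as probability measures

Fix a profile and an agent $i$, and put $P=\mathbb P^{\boldsymbol\alpha}$. We drop the index $i$ from $\xi,\alpha,\mathbf c,W,J$. We write $b_t,k_t,z_t,y_t$ for the predictable values of the coefficients along his output and strategy.

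To a contract satisfying (R) and $(\mathcal I_\ell)$, associate a number $Y$ and a probability measure $Q$:
$$Y=-\frac1\gamma\log\mathbb E^Pe^{-\gamma(\xi-\mathbf c(\alpha))}\ge0,\qquad \frac{dQ}{dP}=e^{-\gamma(\xi-\mathbf c(\alpha)-Y)} .$$
The definition and Jensen's inequality give
$$\mathbb E^P\xi=\mathbb E^P\mathbf c(\alpha)+Y+\frac1\gamma H(P|Q),\qquad H(Q|P)\le\frac r{r-1}\log\Big\|\frac{dQ}{dP}\Big\|_{L^r(P)}\le C(\ell+Y).\tag{3.2}$$
Thus one relative entropy measures the agency cost, and the liability bounds the other.

A deviation to $\alpha+\delta$ has utility $-e^{-\gamma Y}\mathbb E^Qe^{\Psi}$, where
$$\Psi=\int\delta^adW-\frac12\int|\delta^a|^2dt+\int\log\Big(1+\frac{\delta^p}p\Big)dJ-\int\delta^pk\,dt+\gamma\big(\mathbf c(\alpha+\delta)-\mathbf c(\alpha)\big).\tag{3.3}$$
Integrals without limits are over $[0,T]$. Condition (IC) says that $\mathbb E^Qe^\Psi\ge1$ for all deviations. A hat denotes the $\mathbb F^i$-predictable projection under $Q$, so that $\hat b_t=\mathbb E^Q[b_t|\mathcal F^i_{t-}]$.

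**Lemma 3.1 (Necessary condition).** *Assume (IC). Let $u,v\ge0$ be bounded and $\mathbb F^i$-predictable, with $u=0$ on $\{z=0\}$ and $v=0$ on $\{y=0\}$. Put*
$$\Theta(u,v)=\int u\,dW-\int v\,dJ+\int\Big[u(b-\hat b+\gamma z)-\frac{u^2}2+(1-e^{-v})\,p\,(\hat k+\gamma y)\Big]dt .$$
*Then $\mathbb E^Qe^{\Theta(u,v)}\le1$. Moreover $\mathbb E^Qe^{2\Theta(u,v)}\le C$, where $C$ depends also on $\|u\|_\infty$.*

*Proof.* Replace $\delta$ by $\varepsilon\delta$ in (3.3), with $\varepsilon\in[0,1]$. The derivative of $e^\Psi$ in $\varepsilon$ is dominated by $C\exp(2|\int\delta^adW|+CJ_T)$. This variable has all moments under $P$, so it is $Q$-integrable. Differentiating at $\varepsilon=0$ gives
$$\mathbb E^Q\Big[\int\delta^a(dW+\gamma\partial_ac\,dt)+\int\delta^p\Big(\frac{dJ}p-k\,dt+\gamma\partial_pc\,dt\Big)\Big]\ge0.\tag{3.4}$$

The law of $X^i$ under $Q$ is equivalent to $\mathbb P^0$. By Girsanov's theorem, in the filtration $\mathbb F^i$ and under $Q$, we have $dX^{i,c}=\beta^Qdt+dB$ for a Brownian motion $B$, and $J$ has an intensity $\iota^Q$.

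Let $\vartheta$ be $\mathbb F^i$-predictable, $[0,1]$-valued and supported on $\{|\beta^Q|+\iota^Q\le n\}$. Apply (3.4) to $\delta=(-\vartheta(a-a_-),0)$ and to $\delta=(0,\vartheta(p_+-p))$, using $dW=dX^{i,c}-(a+b)dt$. Since $\vartheta$ and $n$ are arbitrary, almost everywhere
$$\beta^Q\le a+\hat b-\gamma z\ \text{ on }\{a>a_-\},\qquad\iota^Q\ge p(\hat k+\gamma y)\ \text{ on }\{p<p_+\}.$$
Hence
$$\Theta(u,v)\le\int u\,dB-\frac12\int u^2dt-\int v\,dJ+\int(1-e^{-v})\iota^Qdt .$$
The right side is the logarithm of a positive $Q$-local martingale started at one. This proves the first claim. The second follows from
$$2\Theta(u,v)-\Theta(2u,2v)=\int\big[u^2+(1-e^{-v})^2p(\hat k+\gamma y)\big]dt\le C.\qquad\square$$

We now go in the opposite direction and construct a contract from a measure.

Fix $t_2\in(0,T]$. A *displacement* for agent $i$ is a family $\psi^j_t=\int_0^t\dot\psi^j_sds$, $j\le N$, with each $\dot\psi^j$ bounded and predictable, such that
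$$\psi^i=0,\qquad\psi_t=0\ \text{ for }t\in(t_2,T],\qquad\psi(X\pm\psi(X))=\psi(X).$$
The map $\theta(X)=X+\psi(X)$ is a non-anticipative bijection of $\Omega^N$ with inverse $X-\psi(X)$. It leaves $X^i$ unchanged, and it preserves null sets by Girsanov's theorem. Put
$$\Delta_t=(\Delta^b_t,\Delta^k_t)=(b_t\circ\theta-b_t,\ k_t\circ\theta-k_t).$$
Then $|\Delta|\le C\|\psi\|_\infty$, where $\|\psi\|_\infty$ is the supremum of $|\psi^j_t|$ over $j$, $t$ and paths. Also $\Delta=0$ after $t_2$.

Let $q_0\in[0,\frac12]$. Define $\tilde Q$ by keeping the characteristics (2.3) for $j\ne i$ and giving $X^i$ the characteristics
$$\big(a+b+q_0\Delta^b-\gamma z,\ \ p\,(k+q_0\Delta^k+\gamma y)\big).\tag{3.5}$$
Let $q$ be a $[0,\frac12]$-valued random variable with $\mathbb E^{\tilde Q}[q|\mathcal F_{t_2}]=q_0$. Define a probability measure $Q\sim P$ and a contract by
$$\mathbb E^QG=\mathbb E^{\tilde Q}\big[(1-q)\,G+q\;G\circ\theta\big],\qquad\xi=\mathbf c(\alpha)-\frac1\gamma\log\frac{dQ}{dP}.\tag{3.6}$$
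Here $\alpha$ is the recommended strategy, so $\xi$ is a function of the outputs only. Under $Q$, the crowd is displaced with probability $q$ while the agent's own path is unchanged.

**Lemma 3.2 (Implementation by hidden displacement).** *There is a constant $\varepsilon_*>0$ with the following property. If $\|q-q_0\|_\infty\|\psi\|_\infty\le\varepsilon_*$, then the contract (3.6) satisfies (IC) and (R) for agent $i$, and*
$$\mathbb E^P\xi\le\mathbb E^P\mathbf c(\alpha)+\frac1\gamma\big(H(P|\tilde Q)+2\,\mathbb E^Pq\big).\tag{3.7}$$
*It satisfies $(\mathcal I_\ell)$ with*
$$\ell=C\Big(1+\|\psi\|_\infty^2+\Big\|\sum_{j\ne i}\int\big(|\dot\psi^j|^2+|\beta^j\circ\theta-\beta^j|^2+|\iota^j\circ\theta-\iota^j|^2\big)dt\Big\|_\infty\Big).\tag{3.8}$$

*Proof.* *Step 1. Incentive compatibility.* The utility of $\alpha$ is $-1$, so (R) holds. Consider a deviation $\alpha+\delta$ and put $U=\int_0^{t_2}\delta\cdot\Delta\,dt$. The strategies $\alpha$ and $\alpha+\delta$ depend only on $X^i$, which $\theta$ fixes. So (3.3) gives $\Psi\circ\theta=\Psi-U$. By convexity,
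$$\mathbb E^Qe^\Psi=\mathbb E^{\tilde Q}\big[e^\Psi(1-q+qe^{-U})\big]\ge\mathbb E^{\tilde Q}e^{\Psi-qU}.$$

Define $Q'$ like $\tilde Q$, with $(a,p)$ replaced by $(a+\delta^a,p+\delta^p)$ in (3.5) and with $z,y$ unchanged. Comparing its Girsanov density with (3.3) gives
$$\Psi-q_0U=\log\frac{dQ'}{d\tilde Q}+\gamma\int\big[c(t,X^i_t,\alpha+\delta)-c(t,X^i_t,\alpha)-z\delta^a+y\delta^p\big]dt .$$
By (3.1) and Jensen's inequality,
$$\log\mathbb E^Qe^\Psi\ge\frac{\gamma c_*}2\,\mathbb E^{Q'}\!\int|\delta|^2dt-\mathbb E^{Q'}[(q-q_0)U].\tag{3.9}$$

Apply Pinsker's inequality and (2.2) conditionally on $\mathcal F_{t_2}$. Since $\mathbb E^{\tilde Q}[q-q_0|\mathcal F_{t_2}]=0$,
$$\big|\mathbb E^{Q'}[q-q_0|\mathcal F_{t_2}]\big|\le C\|q-q_0\|_\infty\Big(\mathbb E^{Q'}\Big[\int_{t_2}^T|\delta|^2dt\,\Big|\,\mathcal F_{t_2}\Big]\Big)^{1/2}.$$
The variable $U$ is $\mathcal F_{t_2}$-measurable, and $|U|\le C\|\psi\|_\infty(\int_0^{t_2}|\delta|^2dt)^{1/2}$. Hence the last term of (3.9) is at most $C\varepsilon_*\mathbb E^{Q'}\int|\delta|^2dt$ in absolute value. For small $\varepsilon_*$ the right side of (3.9) is nonnegative, which is (IC).

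*Step 2. Cost.* We have $dQ\ge(1-q)\,d\tilde Q$ and $-\log(1-q)\le2q$. This gives (3.7).

*Step 3. Liability.* We have $Q\le\tilde Q+\tilde Q\circ\theta^{-1}$. Under either measure on the right, the characteristics of $X^i$ differ from those under $P$ by at most $C(1+\|\psi\|_\infty)$.

For $j\ne i$, the characteristics under $\tilde Q$ are those under $P$. Under $\tilde Q\circ\theta^{-1}$, at the path $\theta(X)$, they are $(\beta^j+\dot\psi^j,\iota^j)(X)$. Now (2.1) with $s=r$ bounds $\log\|dQ/dP\|_{L^r(P)}$ by the right side of (3.8). Since $\mathbf c$ is bounded, $(\mathcal I_\ell)$ follows. $\square$

Taking $\psi=0$ and $q=q_0=0$ gives the *standard contract*. By (2.2), its expected payment is $\mathbb E^P\int(c+\Gamma)dt$. It satisfies $(\mathcal I_{\ell_0})$ for a constant $\ell_0\ge1$, which we now fix.

### 3.2 Estimates on the crowd

For a path, a strategy and a flow, put
$$\Pi(X,\alpha,\nu)=F(X,\nu)-\int\big[c(t,X_t,\alpha_t)+\Gamma(t,X_t,\nu_t,\alpha_t)\big]dt .$$
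The next lemma is uniform over all measurable profiles, symmetric or not.

**Lemma 3.3.** *For every profile there is a unique flow $\bar\mu$ with $\bar\mu_t=\frac1N\sum_j\mathbb P^{\alpha^j,\bar\mu}\circ X_t^{-1}$. When all $\alpha^j$ equal $\alpha$, denote it by $\mu^\alpha$ and set $\mathcal J(\alpha)=\mathbb E^{\alpha,\mu^\alpha}\Pi(X,\alpha,\mu^\alpha)$. Put $P=\mathbb P^{\boldsymbol\alpha}$, $\bar P=\bigotimes_j\mathbb P^{\alpha^j,\bar\mu}$, $d_t=\mathcal W(\mu^N_t,\bar\mu_t)$ and $\chi(x)=\sqrt{1+x^2}-1$. The following hold with constants independent of the profile.*

*(a) For every $Q\ll P$ and every $t$, $\ \mathbb E^Q\chi(d_t)\le C\,(1+H(Q|P))/N$.*

*(b) Let $G^j$ be measurable with $|G^j(X)|\le M(1+\|X\|)$. Let $\mathfrak d$ be the $\mathcal W$-distance between $\frac1N\sum_j\delta_{G^j(X^j)}$ and its mean under $\bar P$. Then $\mathbb E^P\mathfrak d\le CM/\sqrt N$.*

*(c) The quantity $\frac1N\sum_j\mathbb E^P\Pi(X^j,\alpha^j,\mu^N)$ is at most $\sup\mathcal J+C/\sqrt N$. If all $\alpha^j$ equal $\alpha$, it is at least $\mathcal J(\alpha)-C/\sqrt N$. The same holds with $\Gamma^1$ in place of $\Gamma$ in $\Pi$ and $\mathcal J$.*

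*Proof.* *Step 1. The flow.* For $K$ large, the fixed point map preserves the set of flows with $\int|x|\,d\nu_t\le Ke^{Kt}$. By Gronwall's lemma, every fixed point lies in this set.

Let $\nu,\nu'$ belong to this set, and let $Z$ be the density process of $\mathbb P^{\alpha,\nu'}$ with respect to $\mathbb P^{\alpha,\nu}$. By the Cauchy–Schwarz inequality and (2.1),
$$\mathcal W\big(\mathbb P^{\alpha,\nu}\circ X_t^{-1},\mathbb P^{\alpha,\nu'}\circ X_t^{-1}\big)^2\le C\,\mathbb E^{\alpha,\nu}|Z_t-1|^2\le C\int_0^t\mathcal W(\nu_s,\nu'_s)^2ds.\tag{3.10}$$
Picard iteration gives existence and uniqueness. Under $\bar P$ the characteristics are uniformly bounded. So the $\|X^j\|$ have uniformly bounded exponential moments of each order.

*Step 2. Concentration under $\bar P$.* By scaling, take $M=1$. The distance $\mathfrak d$ is the $L^1$ distance between the empirical distribution function and its mean $\Phi$. By independence,
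$$\mathbb E^{\bar P}\mathfrak d\le N^{-1/2}\int_{\mathbb R}\sqrt{\Phi(1-\Phi)}\,dx\le CN^{-1/2}.$$
Reveal the coordinates one at a time. The $j$-th martingale difference of $N\mathfrak d$ is bounded by $|G^j|+\mathbb E^{\bar P}|G^j|$. Its conditional Laplace transform is therefore at most $e^{Cs^2}$ for $0\le s\le1$. Hence
$$\mathbb E^{\bar P}e^{sN\mathfrak d}\le e^{Cs\sqrt N+CNs^2}\le Ce^{CNs^2},\qquad0\le s\le1 .$$
Chernoff's bound gives $\bar P(\mathfrak d>x)\le Ce^{-N(x\wedge x^2)/C}$. So, for some constant $c_0\in(0,\frac12]$,
$$\mathbb E^{\bar P}e^{\sqrt N\mathfrak d}+\mathbb E^{\bar P}e^{2c_0N\chi(\mathfrak d)}\le C.\tag{3.11}$$
This applies in particular to $\mathfrak d=d_t$.

*Step 3. Proof of (a) and (b).* Let $S=\frac1N\sum_j\|X^j\|$, so that $d_t\le S+C$. By Gronwall's lemma, $S\le\frac CN\sum_j(1+\sup_t|W^j_t|+J^j_T)$. Hence $\mathbb E^Pe^{NS}\le e^{CN}$, and we can fix a constant $R$ such that
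$$\mathbb E^P\big[e^{Nd_t/2};S>R\big]\le e^{-N}\quad\text{for all }t.\tag{3.12}$$

On $\{S\le R\}$ we have $d_s^2\le C\chi(d_s)$. The characteristics of $P$ and $\bar P$ satisfy $e_s^2\le CNd_s^2$. On this event, change measure to $\bar P$ and use the Cauchy–Schwarz inequality, (2.1) with exponent $2$, and (3.11). Together with (3.12), this gives, for a large constant $C'$,
$$\mathbb E^P\exp\Big(c_0N\chi(d_t)-C'N\int_0^t\chi(d_s)ds\Big)\le C .$$
If $H(Q|P)<\infty$, then $\mathbb E^QS<\infty$, and the entropy inequality yields
$$c_0\,\mathbb E^Q\chi(d_t)\le C'\int_0^t\mathbb E^Q\chi(d_s)ds+\frac{C+H(Q|P)}N .$$
Gronwall's lemma proves (a).

Taking $Q=P$ and using (3.12) gives $\mathbb E^Pd_t^2\le C/N$. So $H(P|\bar P)\le C$ by (2.2). The entropy inequality and (3.11) now give (b).

*Step 4. Proof of (c).* Apply (b) first to $G^j=X_t$ and then to $G^j=\Pi(\cdot,\alpha^j,\bar\mu)$. The quantity in (c) is then within $C/\sqrt N$ of
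$$\bar{\mathcal J}=\frac1N\sum_j\mathbb E^{\alpha^j,\bar\mu}\Pi(X,\alpha^j,\bar\mu).$$
For a symmetric profile, $\bar{\mathcal J}=\mathcal J(\alpha)$. It remains to prove that $\bar{\mathcal J}\le\sup\mathcal J$ in general.

Use $X^c_{1/n}$ to partition $\Omega$ into events $E^n_1,\dots,E^n_N$, each of $\mathbb P^0$-probability $1/N$. Let $\alpha^{(n)}$ equal $\alpha^1$ up to time $1/n$, and $\alpha^j$ afterwards on $E^n_j$. Let $Z^{(n)}$ and $Z^j$ be the densities of $\mathbb P^{\alpha^{(n)},\bar\mu}$ and $\mathbb P^{\alpha^j,\bar\mu}$ with respect to $\mathbb P^0$.

Then $Z^{(n)}-\sum_j\mathbf 1_{E^n_j}Z^j\to0$ in $L^2(\mathbb P^0)$. By the zero-one law, $\mathbf 1_{E^n_j}\to1/N$ weakly in $L^2(\mathbb P^0)$. It follows that
$$\mathbb E^{\alpha^{(n)},\bar\mu}\Pi(X,\alpha^{(n)},\bar\mu)\to\bar{\mathcal J},\qquad\mathcal W\big(\mathbb P^{\alpha^{(n)},\bar\mu}\circ X_t^{-1},\bar\mu_t\big)\to0\quad\text{for each }t .$$
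By (3.10) and Gronwall's lemma, $\mathcal W(\mu_t^{\alpha^{(n)}},\bar\mu_t)\to0$ boundedly. The Lipschitz property of $\Pi$ and the density estimate in (3.10) then give $\mathcal J(\alpha^{(n)})\to\bar{\mathcal J}$. $\square$

The next statement is the form taken here by the reduction in [MZ, Section 3].

**Corollary 3.4.** $V=\sup_\alpha\mathcal J(\alpha)$.

*Proof.* Section 3.1 applies, with $\psi=0$, to one agent facing a deterministic flow. In that case $\hat b=b$ and $\hat k=k$. Take $u=\gamma z$ and $v=\log(1+\gamma y/k)$ in Lemma 3.1. The entropy inequality gives $H(P|Q)\ge\mathbb E^P\Theta=\gamma\,\mathbb E^P\int\Gamma\,dt$. By (3.2), $V\le\sup\mathcal J$. The standard contract gives the reverse inequality. $\square$

### 3.3 Below the threshold

**Theorem 3.5 (Mean field limit).** *Under Assumption 2.1, for all $N\ge1$ and $\ell\ge\ell_0$,*
$$V-\frac C{\sqrt N}\le V_N(\ell)\le V+C\sqrt{\frac\ell N}.$$

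*Proof.* The lower bound follows from standard contracts, Lemma 3.3(c) and Corollary 3.4. For the upper bound, take $\ell<\infty$, an admissible pair $(\boldsymbol\xi,\boldsymbol\alpha)$, and an agent $i$ with associated $(Y,Q)$.

*Step 1. Under $Q$ the crowd stays close to $\bar\mu$.* Let $\hat d$ be the projection of $(d_{t-})$ and put $\rho=\hat d\wedge1$. The function $\chi$ is convex and $(x\wedge1)^2\le C\chi(x)$. So Lemma 3.3(a) and (3.2) give
$$\mathbb E^Q\int\rho_t^2dt\le C(\ell+Y)/N.\tag{3.13}$$

*Step 2. A lower bound on the agency cost.* Let $\bar b,\bar k,\bar\Gamma$ denote the coefficients along $(X^i,\alpha^i)$ with $\bar\mu$ in place of $\mu^N$. They are $\mathbb F^i$-predictable. Therefore
$$|b-\hat b|\le C(d+\hat d),\qquad|k-\bar k|\le Cd,\qquad|\hat k-\bar k|\le C\rho .$$
In Lemma 3.1 take $u=\gamma z\mathbf 1_{\{\hat d\le1\}}$ and $v=\log(1+\gamma y/\bar k)$. Then $1-e^{-v}=\gamma y/(\bar k+\gamma y)$, and
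$$\begin{aligned}\mathbb E^P\Theta&=\mathbb E^P\int\Big[u(b-\hat b+\gamma z)-\frac{u^2}2-vpk+p\gamma y\,\frac{\hat k+\gamma y}{\bar k+\gamma y}\Big]dt\\&\ge\mathbb E^P\int\big[\gamma\bar\Gamma-C_1d-C_1\rho\big]dt\end{aligned}$$
for a constant $C_1$.

The term $\rho$ is controlled under $Q$ but not under $P$, so we include it in the test function. Put $G=\Theta+C_1\int\rho\,dt$. By Lemma 3.1, the Cauchy–Schwarz inequality and (3.13),
$$\mathbb E^Qe^G\le1+C\,\mathbb E^Q\Big[e^\Theta\int\rho\,dt\Big]\le1+C\sqrt{(\ell+Y)/N}.$$
Now use the entropy inequality, together with $|\Gamma-\bar\Gamma|\le Cd$ and $\mathbb E^Pd_t\le C/\sqrt N$. We get
$$H(P|Q)\ge\gamma\,\mathbb E^P\int\Gamma\,dt-C\sqrt{(\ell+Y)/N}.$$

*Step 3. Conclusion.* Since $Y-C\sqrt{Y/N}\ge-C^2/(4N)$, identity (3.2) gives
$$\mathbb E^P\xi^i\ge\mathbb E^P\int(c+\Gamma)\,dt-C\sqrt{\ell/N}.$$
Average over $i$ and apply Lemma 3.3(c). $\square$

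### 3.4 Sharpness of the threshold

**Assumption 3.6.**

1. The functions $b$ and $k$ are uniformly Lipschitz in $x$. They have bounded, jointly measurable Lions derivatives $\partial_\mu b$ and $\partial_\mu k$ at square-integrable laws.
2. The supremum of $\mathcal J$ is attained by a feedback $\alpha^\star(t,X_{t-})$ that is Lipschitz in $x$, uniformly in $t$. Along it, $z+py\ge\eta$ for some constant $\eta>0$.
3. Write $\mu^\star=\mu^{\alpha^\star}$, $\mathbb E^\star=\mathbb E^{\alpha^\star,\mu^\star}$ and $\omega=py/(k+\gamma y)$. The function
$$D(t,x')=\mathbb E^\star\big[z_t\,\partial_\mu b(t,X_t,\mu^\star_t)(x')-\omega_t\,\partial_\mu k(t,X_t,\mu^\star_t)(x')\big]$$
is not zero $\mu_t^\star(dx')dt$-almost everywhere.

The second condition says that the agent is always given some incentive. The third says that the crowd has a first-order effect on what the Principal monitors. Both are checked in two models in Section 4.

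**Theorem 3.7 (Sharp threshold).** *Under Assumptions 2.1 and 3.6, for every $L>0$,*
$$\liminf_{N\to\infty}V_N(LN)>V .$$
*For small $L$ the excess is at least $\exp(-C\log^2L)$. Consequently, for any sequence $\ell_N\in[\ell_0,\infty]$, we have $V_N(\ell_N)\to V$ if and only if $\ell_N/N\to0$.*

*Proof.* All agents are recommended $\alpha^\star$, and each receives a contract of the form (3.6). A displacement of size $\varepsilon$ will save an amount of order $q_0\varepsilon$, at a cost of order $\mathbb E^Pq$. A constant $q$ is therefore useless for small $\varepsilon$. We concentrate $q$ on later outcomes that are much less likely under $P$ than under $\tilde Q$.

*Step 1. The displacement.* There exist $0<t_1<t_2<T$, a function $\varphi\in C_c^\infty(t_1,t_2)$ and a bounded Lipschitz function $f$ such that
$$g:=\int\varphi(t)\,\mathbb E^\star[D(t,X_t)f(X_{t_1})]\,dt>0 .$$
Suppose not. Then, for almost every $t$, the expectation vanishes for all rational $t_1<t$ and all $f$ in a countable measure-determining family. Letting $t_1\uparrow t$ gives $D(t,X_t)=0$ almost surely, which contradicts Assumption 3.6(3).

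For small $\varepsilon>0$, set $\psi^j_t=\varepsilon\varphi(t)f(X^j_{t_1})$ for $j\ne i$. This is a displacement, because it does not change $X_{t_1}$. Since $\alpha^\star$, $b$ and $k$ are Lipschitz, the liability (3.8) is at most $C(1+N\varepsilon^2)$.

*Step 2. The saving.* By (2.2) and (3.5),
$$H(P|\tilde Q)=\mathbb E^P\int\Big[\frac12(\gamma z-q_0\Delta^b)^2+p\Big(q_0\Delta^k+\gamma y-k\log\Big(1+\frac{q_0\Delta^k+\gamma y}k\Big)\Big)\Big]dt.\tag{3.14}$$
We have $|\Delta|\le C\varepsilon$ and $k+q_0\Delta^k\ge k_-$. Taylor's formula therefore gives
$$\frac1\gamma H(P|\tilde Q)\le\mathbb E^P\int\Gamma\,dt-q_0I_N(\varepsilon)+Cq_0^2\varepsilon^2,\qquad I_N(\varepsilon)=\mathbb E^P\int(z\Delta^b-\omega\Delta^k)\,dt .$$

Let $\mu^\varepsilon_t$ be the law of $X_t+\varepsilon\varphi(t)f(X_{t_1})$ under $\mathbb P^{\alpha^\star,\mu^\star}$. By Lemma 3.3(b), $\mathbb E^P\mathcal W(\mu^N_t\circ\theta,\mu^\varepsilon_t)\to0$; leaving coordinate $i$ undisplaced contributes only $O(1/N)$. By symmetry in $i$ and Lemma 3.3(b) again, $I_N(\varepsilon)$ converges to
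$$I(\varepsilon)=\mathbb E^\star\int\Big[z_t\big(b(t,X_t,\mu^\varepsilon_t)-b(t,X_t,\mu^\star_t)\big)-\omega_t\big(k(t,X_t,\mu^\varepsilon_t)-k(t,X_t,\mu^\star_t)\big)\Big]dt .$$
By the definition of the Lions derivative and dominated convergence, $I(\varepsilon)=\varepsilon g+o(\varepsilon)$.

*Step 3. The trigger.* After $t_2$, under $\tilde Q$, the increments of $B=W+\gamma\int_0^\cdot z\,dt$ are Brownian and $J$ has intensity $p(k+\gamma y)$. For $M\ge1$, let
$$\mathcal E=(1+M)^{J_T-J_{t_2}}\exp\Big(-M(B_T-B_{t_2})-\frac{M^2}2(T-t_2)-M\int_{t_2}^Tp(k+\gamma y)dt\Big).$$
This variable is large when the agent's late output is poor. It is a $\tilde Q$-stochastic exponential. Hence $\mathbb E^{\tilde Q}[\mathcal E|\mathcal F_{t_2}]=1$ and $\mathbb E^{\tilde Q}[\mathcal E^2|\mathcal F_{t_2}]\le K/2$, where $K=2e^{CM^2}$ does not depend on $N$ or $q_0$. Since $\mathcal E\wedge K\ge\mathcal E-\mathcal E^2/K$, we get $\mathbb E^{\tilde Q}[\mathcal E\wedge K|\mathcal F_{t_2}]\ge\frac12$.

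The variable $\mathcal E$ is also a $P$-stochastic exponential multiplied by $\exp(-M\gamma\int_{t_2}^T(z+py)dt)$. Choose $M=2\log(1/\varepsilon)/(\gamma\eta(T-t_2))$. Then $\mathbb E^P\mathcal E\le\varepsilon^2$. Set
$$q_0=\frac1{4K},\qquad q=q_0\,\frac{\mathcal E\wedge K}{\mathbb E^{\tilde Q}[\mathcal E\wedge K|\mathcal F_{t_2}]}.$$
Then $0\le q\le\frac12$, $\mathbb E^{\tilde Q}[q|\mathcal F_{t_2}]=q_0$ and $\mathbb E^Pq\le2q_0\varepsilon^2$.

*Step 4. Conclusion.* For small $\varepsilon$ we have $\|\psi\|_\infty\le\varepsilon_*$. So Lemma 3.2 applies to every agent, and the profile is an exact Nash equilibrium. By (3.7), Steps 2 and 3, and Lemma 3.3(c),
$$\liminf_NV_N\big(C(1+N\varepsilon^2)\big)\ge V+q_0\big(\varepsilon g-o(\varepsilon)\big).$$
For small $\varepsilon$, the right side is at least $V+\exp(-C\log^2\varepsilon)$. For small $L$, take $\varepsilon$ to be a small multiple of $\sqrt L$. Larger $L$ are covered because $V_N$ is nondecreasing.

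If $\ell_N/N\not\to0$, then $\ell_N\ge LN$ along a subsequence for some $L>0$, so $V_N(\ell_N)\not\to V$. The converse follows from Theorem 3.5. $\square$

### 3.5 Above the threshold

Let $\overline V$ be the value of the problem in Corollary 3.4 with $\Gamma$ replaced by $\Gamma^1$, so that production effort carries no risk premium. If $p_-=p_+$, then $\Gamma^1=0$ and $\overline V$ is the first-best value.

**Theorem 3.8 (Limit with large liability).** *In addition to Assumption 2.1, let $b(t,x,\mu)=\kappa\,m(\mu)+b_0(t,x,\mu)$, with $\kappa\neq0$ and $b_0$ bounded. Let $\ell_N/N\to\infty$, where $\ell_N=\infty$ is allowed. Then $\liminf_NV_N(\ell_N)\ge\overline V$. If moreover $k$ does not depend on $\mu$, or $p_-=p_+$, then $V_N(\ell_N)\to\overline V$.*

*Proof.* *Step 1. Lower bound.* Let $N\ge2$ and recommend the same strategy $\alpha$ to all agents. Let $\tilde z_t=\int_0^t\dot{\tilde z}_sds$, where $\dot{\tilde z}$ is a bounded predictable functional of $X^i$ and $|\tilde z|\le\|z\|_\infty$. In Lemma 3.2 take $t_2=T$, a constant $q=q_0>0$, and
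$$\psi^j=\frac N{N-1}\,\frac{\gamma\tilde z}{\kappa q_0},\qquad j\ne i .$$
The smallness condition holds because $q=q_0$. Since $b_0$ and $k$ are bounded, $q_0\Delta^b=\gamma\tilde z+O(q_0)$ and $q_0\Delta^k=O(q_0)$. Also
$$|\beta^j\circ\theta-\beta^j|+|\iota^j\circ\theta-\iota^j|\le C(1+\|\psi\|_\infty).$$
By (3.7), (3.14) and (3.8), the contracts implement $\alpha$ with
$$\mathbb E^P\xi^i\le\mathbb E^P\int\Big[c+\Gamma^1+\frac\gamma2(z-\tilde z)^2\Big]dt+Cq_0,\qquad\ell\le CN\Big(1+q_0^{-2}\Big\|\int\dot{\tilde z}^2dt\Big\|_\infty\Big).\tag{3.15}$$

Take $\tilde z_t=h^{-1}\int_{(t-h)^+}^tz_sds$. For fixed $h$ and $q_0$, the liability is below $\ell_N$ once $N$ is large. By symmetry and Lemma 3.3(b), $\mathbb E^P\int(z-\tilde z)^2dt$ converges to its value under $\mathbb P^{\alpha,\mu^\alpha}$. That value tends to zero with $h$, by Lebesgue differentiation.

Apply Lemma 3.3(c), let $N\to\infty$ and then $h,q_0\to0$, and take the supremum over $\alpha$.

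*Step 2. Upper bound.* Under the additional hypothesis, either $\hat k=k$ or $y=0$. Use Lemma 3.1 with $u=0$ and $v=\log(1+\gamma y/k)$. The entropy inequality and (3.2) give, for every admissible contract and every liability,
$$\mathbb E^P\xi^i\ge\mathbb E^P\int(c+\Gamma^1)\,dt.\tag{3.16}$$
Lemma 3.3(c) gives $V_N(\infty)\le\overline V+C/\sqrt N$. $\square$

## 4. Example: demand-response with individual meters

### 4.1 The model and the value functions

As in [MZ, Section 4], let $X^i$ measure the savings of consumer $i$, with linear synergy and accidents of unit size:
$$b=\kappa\,m(\mu),\qquad k=1,\qquad\lambda=\delta_{-1},\qquad c=\frac{a^2}2+c_1(p),\qquad F=\pi_0X_T+\pi_1\int X_tdt .$$
Here $\kappa>0$, $\pi_0>0$, $\pi_1\ge0$, and $c_1$ is $C^2$, nonincreasing and strongly convex. The marginal value of output is
$$w(t)=\Big(\pi_0+\frac{\pi_1}\kappa\Big)e^{\kappa(T-t)}-\frac{\pi_1}\kappa\ge\pi_0 .$$
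We take $a_-=0$ and $a_+\ge w(0)$, so that $z=a$.

We have $w'+\kappa w+\pi_1=0$ and $w(T)=\pi_0$. Integration by parts therefore gives, for every $N$ and every profile,
$$\frac1N\sum_i\mathbb E^PF(X^i)=w(0)x_0+\frac1N\sum_i\mathbb E^P\int w(t)(a^i_t-p^i_t)\,dt.\tag{4.1}$$
The same identity holds in the mean field model. Pointwise maximization yields
$$V=V_0+\frac1{2(1+\gamma)}\int w^2dt,\qquad\overline V=V_0+\frac12\int w^2dt,$$
where $V_0=w(0)x_0-\int\min_p\{wp+c_1(p)+\Gamma^1(p)\}\,dt$.

The function $\Gamma^1$ is lower semicontinuous, so the minimum is attained at a Borel function $p^\star(t)$. The optimal strategy for $V$ is deterministic, with $a^\star=w/(1+\gamma)$. Assumption 3.6 holds with $\eta=\pi_0/(1+\gamma)$ and $D=\kappa w/(1+\gamma)$.

### 4.2 The value of liability

**Proposition 4.1.** *In this model the following hold.*

1. *For $\ell_N\ge\ell_0$, $V_N(\ell_N)\to V$ if and only if $\ell_N/N\to0$.*
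2. *For $N\ge2$ and $\ell\ge\ell_0$, $\ 0\le\overline V-V_N(\ell)\le C(N/\ell)^{1/3}$. In particular, $V_N(\infty)=\overline V>V$ for every $N\ge2$.*
3. *If $p_-=p_+$, then $\overline V-V_N(\ell)\ge C^{-1}(N/\ell)^{1/3}$ for $\ell\ge N\ge2$. In that case $V_N(\ell_N)$ tends to the first best if and only if $\ell_N/N\to\infty$.*

*Proof.* The first claim is Theorem 3.7.

*Step 1. Second claim.* By (3.16) and (4.1), $V_N(\ell)\le\overline V$. Recommend $(w,p^\star)$, and use (3.15) with $q_0=h\le\frac12$ and $\tilde z_t=w(t)\min(t/h,1)$. The loss relative to $\overline V$ is at most $Ch$, and the liability is at most $CNh^{-3}$. This proves the claim when $\ell/N$ is large. Otherwise it suffices to use standard contracts, which give $V_N(\ell)\ge V$.

*Step 2. Third claim: under $Q$ the crowd cannot rise quickly.* By (3.2) and (4.1), the loss relative to $\overline V$ is the average over the agents of
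$$\mathcal L=\frac12\mathbb E^P\int(a-w)^2dt+Y+\frac1\gamma H(P|Q).$$
Let $\ell<\infty$ and put $h=\varepsilon(N/\ell)^{1/3}$, where $\varepsilon\le1\wedge T$ is a small constant chosen below. The constants $C$ do not depend on $\varepsilon$. It suffices to show that $\mathcal L\ge h/C$ for each agent, so we may assume $\mathcal L\le h$. Then $H(P|Q)\le\gamma h$ and $Y\le1$. By (3.2), $\|dQ/dP\|_{L^r(P)}\le e^{C\ell}$.

Let $m_t=m(\mu^N_t)$ and $t\le h$. Solving the linear equation for $m$ gives $\mathbb E^P|m_t-x_0|\le C\sqrt h$. Since accidents are negative, it also gives
$$m_t-x_0\le Ch+G_t,\qquad G_t=\frac1N\sum_j\int_0^te^{\kappa(t-s)}dW^j_s .$$
Under $P$, the variable $G_t$ is centred Gaussian with variance at most $Ch/N$.

The event $E=\{G_t>h^{1/4}\}$ has $P(E)\le Ch$, by the fourth moment bound. Since $(\sqrt{Q(E)}-\sqrt{P(E)})^2\le H(P|Q)$, also $Q(E)\le Ch$. Apply Hölder's inequality with exponent $\ell$ and then with exponent $r$:
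$$\begin{aligned}\mathbb E^Q[G_t;E]&\le Q(E)^{1-1/\ell}\,\Big\|\frac{dQ}{dP}\Big\|_{L^r(P)}^{1/\ell}\,\|G_t\|_{L^{\ell r/(r-1)}(P)}\\&\le Ch^{1-1/\ell}\sqrt{\ell h/N}=C\varepsilon^{3/2}h^{-1/\ell}\le C\varepsilon .\end{aligned}$$
The last inequality uses $\ell\ge2$. Writing $d^+_t=(m_{t-}-x_0)^+$, we obtain $\mathbb E^Qd^+_t\le C\varepsilon^{1/4}$. By Pinsker's inequality, $\mathbb E^P[\hat d^+_t\wedge1]\le C\varepsilon^{1/4}$.

*Step 3. Third claim: early effort is costly.* We have $b-\hat b\ge-\kappa(|m-x_0|+\hat d^+)$. Use Lemma 3.1 with $v=0$ and $u=\gamma a\mathbf 1_{\{t\le h,\ \hat d^+\le1\}}$. The entropy inequality gives
$$\gamma\mathcal L\ge H(P|Q)\ge\mathbb E^P\int_0^h\Big[\frac{\gamma^2a_t^2}2-C|m_t-x_0|-C(\hat d^+_t\wedge1)\Big]dt .$$
Since $a^2\ge\pi_0^2/2-(a-w)^2$, it follows that
$$(\gamma+\gamma^2)\mathcal L\ge h\big(\gamma^2\pi_0^2/4-C\varepsilon^{1/4}\big).$$
Choosing $\varepsilon$ small proves the lower bound. The final equivalence follows from the two bounds and the monotonicity of $V_N$. $\square$

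**Remark 4.2 (Public outputs).** Suppose that in this model strategies may depend on all outputs. Lemma 3.1 then holds in the filtration $\mathbb F$, with $\hat b=b$. As in Corollary 3.4, every admissible contract costs at least $\mathbb E^P\int(c+\Gamma)dt$. The standard contract remains incentive compatible, since the proof of Lemma 3.2 with $\psi=0$ does not use the restriction on information. By (4.1), the value equals $V$ for every $N$ and every $\ell\ge\ell_0$.

With unlimited liability and $N\ge2$, keeping the meters private is therefore worth exactly $\frac{\gamma}{2(1+\gamma)}\int w^2dt$ per consumer. This amount does not depend on $N$, although the hidden aggregate becomes deterministic as $N\to\infty$.

### 4.3 Interaction through accidents only

The threshold is sharp even without synergy in the drift. Take $a_-=a_+=0$, $b=0$, $\lambda=\delta_{-1}$, $p_-<p_+$ and $F=\pi_0X_T$, with $c=c_1(p)$ as above. Let $k=k(m(\mu))$, where $k$ is $C^1$, takes values in $[k_-,k_+]$, and has a bounded, strictly negative derivative. Accidents in the crowd then make further accidents more likely.

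**Proposition 4.3.** *In this model, if $\pi_0$ is large enough and $\ell_N\ge\ell_0$, then $V_N(\ell_N)\to V$ if and only if $\ell_N/N\to0$.*

*Proof.* The mean of $\mu_t^\alpha$ solves $m'_t=-k(m_t)\,\mathbb Ep_t$. Hence
$$\int_{m_t}^{x_0}\frac{dx}{k(x)}=\int_0^t\mathbb Ep_s\,ds .$$
Let $m^\star$ correspond to $p\equiv p_-$, and put $s=\mathbb E\int(p_t-p_-)dt$. Then $0\le m^\star_t-m_t\le k_+s$ and $m^\star_T-m_T\ge k_-s$.

The values of $c_1+\Gamma^1$ at $(p,m)$ and at $(p_-,m^\star)$ differ by at most $C(p-p_-+|m-m^\star|)$, where $C$ does not depend on $\pi_0$. Therefore
$$\mathcal J(p)-\mathcal J(p_-)\le(C-\pi_0k_-)\,s .$$
So $p\equiv p_-$ is optimal for large $\pi_0$. Along this strategy $y=-c_1'(p_-)>0$, by strong convexity, and $D(t,\cdot)=-\omega_tk'(m^\star_t)>0$. Assumption 3.6 holds, and Theorem 3.7 applies. $\square$
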